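\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bits}{\{0,1\}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Approximation Scheme for Maximum Likelihood Estimation from
Almost Every Output of the Binary Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum deletion matching problem asks for a binary word of length $n$ that contains a given word $y$ of length $m$ as a subsequence as many times as possible. This is uncoded maximum likelihood (ML) estimation for the binary deletion channel. Assuming that $m/n$ is at least a fixed constant $\rho>0$, we give a deterministic algorithm that comes within a factor $1-\eps$ of the maximum for all but a $\delta$ fraction of the words $y$, in time polynomial in $n$, $1/\eps$ and $1/\delta$. Under the same assumption, the sum of the maxima over all $y$ has a fully polynomial randomized approximation scheme. Consequently, for each fixed rational deletion probability, Li's ML upper bound on the capacity can be evaluated within $\eps$ in randomized time polynomial in $1/\eps$. Finally, for a fixed number $t$ of traces of a uniformly random word and deletion probability below a constant $d_0(t)>0$, we compute an exact ML estimate in polynomial time with high probability. The degrees of the polynomials are large and depend on the fixed parameters.
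\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{maximum deletion matching} (MDM) problem was formulated by Li~\cite{li} in a study of the binary deletion channel (BDC). Let $\#(x,y)$ be the number of \emph{embeddings} of $y$ in $x$, that is, of occurrences of $y$ as a subsequence of $x$. Put
\[
M(n,y):=\max_{x\in\bits^n}\#(x,y),\qquad S(n,m):=\sum_{y\in\bits^m}M(n,y).
\]
The problem is to find a word attaining $M(n,y)$. Li's \emph{maximum likelihood (ML) upper bound} on the capacity at deletion probability $d$ is
\begin{equation}\label{eq:ml}
\overline C(d):=\liminf_{n\to\infty}\frac1n\log S\big(n,\lceil(1-d)n\rceil\big)-h(d),
\end{equation}
where $h$ is the binary entropy. Lacking a way to perform the maximization at large lengths, Li approximated the maximizer by repeating each bit of $y$, and hypothesized that this loses only a subexponential factor.

The same maximization is a basic decoding question for the BDC~\cite{mitz}. Srinivasavaradhan, Du, Diggavi and Fragouli~\cite{sddf} showed that it is equivalent to a continuous relaxation, and gave heuristics for it. They asked for an efficient method, both for one channel output and for several, and observed that exhaustive search was the only known solution for one. The difficulty is that $\#(x,y)$ is a sum over alignments. A prefix of $x$ affects the objective through a vector of $m+1$ counts, so there is no evident small state space for dynamic programming.

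In this work we show that, for almost every $y$, the prefix can be summarized by its last $O(\log n)$ bits and a \emph{bounded} number of these counts. We prove three results.
\begin{enumerate}
\item For $m\ge\rho n$ with $\rho>0$ fixed, the MDM problem has a fully polynomial approximation scheme on almost all words $y$ (Theorem~\ref{thm:main}). This covers every fixed $d\in(0,1)$ when the channel input is uniform. The factor $1-\eps$ applies to the likelihood itself, not to its logarithm.
\item In the same range, $S(n,m)$ has a fully polynomial randomized approximation scheme (Theorem~\ref{thm:sum}). For fixed rational $d$, this evaluates $\overline C(d)$ within $\eps$ in time polynomial in $1/\eps$ (Corollary~\ref{cor}).
\item For a fixed number $t$ of outputs from a uniform input and $d\le d_0(t)$, an exact ML estimate can be found in polynomial time with high probability (Theorem~\ref{thm:exact}).
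\end{enumerate}
To our knowledge, no polynomial-time algorithm was previously known to come within a constant factor of $M(n,y)$ for typical $y$ at any fixed $d\in(0,1)$. Repeating bits loses an exponential factor (Remark~\ref{rem:dup}). Our running times have very large exponents, and we claim no new numerical bound on the capacity.

\subsection{Background}

The BDC keeps each input bit independently with probability $p=1-d$. Its output is called a \emph{trace}, and its law is
\[
W_p(y|x)=\#(x,y)\,p^{|y|}(1-p)^{|x|-|y|}.
\]
Thus the solutions of the MDM problem are the ML estimates among all words of length $n$. For a uniform input they also maximize the posterior probability, and the trace is then uniform given its length.

Embeddings can be viewed as paths of a directed polymer. Jeong and Pernice~\cite{jp} use this view when both words are random, whereas here $x$ is optimized after $y$ is seen. Kenyon~\cite{kenyon} studies the maximizers for fixed $y$ as $n\to\infty$, and Sabary, Yaakobi and Yucovich~\cite{syy} study the error probability of ML decoding from two traces. We use two classical tools: the Lindstr\"om--Gessel--Viennot lemma~\cite{lind,gv} and the maximal-volume principle of Goreinov and Tyrtyshnikov~\cite{gt}. Approximation by rounding a dynamic program is also classical~\cite{ik}.

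\subsection{Outline of the Paper}

Section~\ref{sec:pre} introduces a version of the problem without a length constraint and compares it with the original. Section~\ref{sec:main} gives the approximation scheme, and Section~\ref{sec:sum} applies it to the ML upper bound. Section~\ref{sec:exact}, which can be read independently, treats exact estimation.

\section{Preliminaries}\label{sec:pre}

\subsection{Notational Convention}

We write $\log$ for the binary and $\ln$ for the natural logarithm. A \emph{factor} of $y$ is a word $y(i,j]:=y_{i+1}\cdots y_j$, and a \emph{run} is a maximal constant factor. Accuracy and failure parameters $\eps,\delta$ lie in $(0,1/2)$. We fix a rational $\rho\in(0,1)$ and put $p_0:=\rho/2$. In Sections~\ref{sec:pre}--\ref{sec:sum}, constants depend only on $\rho$, and $p$ is an auxiliary parameter in $[p_0,1)$ that need not equal $1-d$.

We often use the identity
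\begin{equation}\label{eq:split}
\#(vv',u)=\sum_{u=u'u''}\#(v,u')\,\#(v',u''),
\end{equation}
and the same identity for $W_p$. It allows $\#(x,y)$ to be computed in polynomial time.

\subsection{Likelihood Proxies}

Taking the supremum over words $v$ of all lengths, define
\[
L_p(u):=\sup_v W_p(u|v),\qquad Z_p(r):=\sum_{u\in\bits^r}L_p(u),\qquad \mu_p(u):=\frac{L_p(u)}{Z_p(|u|)}.
\]
On words of a given length, $\mu_p$ is a normalized maximum likelihood distribution in the sense of Shtarkov~\cite{sht}. By~\eqref{eq:split}, our quantities are supermultiplicative:
\begin{equation}\label{eq:super}
\begin{aligned}
M(N+N',uu')&\ge M(N,u)M(N',u'), & L_p(uu')&\ge L_p(u)L_p(u'),\\
S(N+N',r+r')&\ge S(N,r)S(N',r'), & Z_p(r+r')&\ge Z_p(r)Z_p(r').
\end{aligned}
\end{equation}
For a word $u$ with run lengths $r_1,r_2,\dots$, put $\Pi(u):=\prod_i(e\sqrt{r_i})^{-1}$. The first lemma says that the best explanation of a random word of length $r$ has likelihood exponentially larger than $2^{-r}$.

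\begin{lemma}\label{lem:over}
We have $L_p(u)\ge\Pi(u)\ge e^{-|u|}$. There is an absolute constant $\kappa\in(0,1)$ such that a uniform $U\in\bits^r$ satisfies
\[
\PP\big(\Pi(U)<2^{-r}e^{\kappa r}\big)\le2e^{-\kappa r}.
\]
\end{lemma}

\begin{proof}
If $N$ is Poisson with mean $r/p$, then $\Bin(N,p)$ is Poisson with mean $r$. Hence some fixed $N$ has
\[
\PP(\Bin(N,p)=r)\ge r^re^{-r}/r!\ge(e\sqrt r)^{-1}\ge e^{-r}.
\]
This proves the first claim for a single run, and~\eqref{eq:super} extends it to all words.

Let $w(j):=2^{-j}\big(2^j/(e\sqrt j)\big)^{-\tau}e^{2\kappa j}$ for $j\ge1$. At $\tau=\kappa=0$ the sum $\sum_jw(j)$ equals $1$. By Jensen's inequality, its derivative in $\tau$ at that point is
\[
-\sum_{j\ge1}2^{-j}\Big(j\ln2-1-\tfrac12\ln j\Big)\le1-\tfrac32\ln2<0.
\]
We can therefore fix $\tau,\kappa\in(0,1)$ with $\sum_jw(j)\le1$. By induction on $r$, the sum of $\prod_iw(r_i)$ over all compositions of $r$ is then at most $1$. Each composition is the run-length sequence of two words, so $\EE[(2^r\Pi(U))^{-\tau}]\le2e^{-2\kappa r}$. Markov's inequality finishes the proof.
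\end{proof}

\begin{lemma}\label{lem:cut}
For all words $u,v$,
\begin{equation}\label{eq:slope}
W_p(u|v)\le e^{2|u|-p_0|v|/2}L_p(u).
\end{equation}
In particular, $L_p(u)$ is attained at a word of length at most $4|u|/p_0$. There is a constant $C_0\ge1$ such that
\begin{equation}\label{eq:sub}
L_p(u_1\cdots u_q)\le\prod_{i=1}^qC_0(|u_i|+1)L_p(u_i).
\end{equation}
\end{lemma}

\begin{proof}
We have $W_p(u|v)\le\PP(\Bin(|v|,p)=|u|)\le2^{|u|}(1-p/2)^{|v|}$. Together with $L_p(u)\ge e^{-|u|}$, this gives~\eqref{eq:slope}. It follows that
\[
\sum_{N\ge0}\max_{|v|=N}W_p(u|v)\le L_p(u)\sum_{N\ge0}\min\{1,e^{2|u|-p_0N/2}\}\le C_0(|u|+1)L_p(u).
\]
Every embedding of $u_1\cdots u_q$ in $x$ places each $u_i$ inside $v_i$ for some factorization $x=v_1\cdots v_q$. Summing over the lengths of the $v_i$ proves~\eqref{eq:sub}.
\end{proof}

\subsection{Removing the Length Constraint}

For a suitable $p$, prescribing the length of the input costs only a polynomial factor.

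\begin{lemma}\label{lem:price}
Let $\rho n\le m\le n$. Let $A(N)$ be either $M(N,y)$, for a fixed $y\in\bits^m$, or $S(N,m)$. There is $p\in[p_0,m/(m+1)]$ such that
\[
A(n)(1-p)^n\ge\frac1{49n^4}\max_NA(N)(1-p)^N.
\]
\end{lemma}

\begin{proof}
Duplicate a uniformly random bit of a maximizer of length $N$, or delete a uniformly random bit of a maximizer of length $N+1$. Taking expectations gives
\begin{equation}\label{eq:ratio}
1+\frac mN\le\frac{A(N+1)}{A(N)}\le\frac{N+1}{N+1-m}\qquad(N\ge m).
\end{equation}
Since $A$ grows polynomially, the maxima of $A(N)\lambda^{-N}$ over $N\le n$ and over $N>n$ are continuous in $\lambda>1$. By~\eqref{eq:ratio}, the second is larger for $\lambda$ near $1$, and the first is larger for $\lambda>m+1$. So for some $\lambda$ the overall maximum $G$ is attained at both some $n_1\le n$ and some $n_2>n$. Then~\eqref{eq:ratio} gives $1+m/n\le\lambda\le n_2/(n_2-m)$. With $p:=1-1/\lambda$, this reads
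\[
\frac m{n+m}\le p\le\frac m{n_2}.
\]
Hence $p$ lies in the stated range, and $n_2\le2n$.

Put $A_j^-(i):=M(i,y(0,j])$ and $A_j^+(i):=M(i,y(j,m])$ in the first case. In the second, put $A_j^-(i):=S(i,j)$ and $A_j^+(i):=S(i,m-j)$. Let $N\in\{n_1,n_2\}$, and fix a maximizer of length $N$ for each word $y$ under consideration. The resulting $A(N)$ embeddings are lattice paths from $(0,0)$ to $(N,m)$ with steps $(1,0)$ and $(1,1)$, counted with multiplicity. At most $A_j^-(i)A_j^+(N-i)$ of them visit $(i,j)$. There are at most $6n^2$ lattice points, so some path avoids all points visited by fewer than $A(N)/(7n^2)$ paths. Every point $(i,j)$ of this path satisfies
\begin{equation}\label{eq:heavy}
A_j^-(i)A_j^+(N-i)\ge A(N)/(7n^2).
\end{equation}

Traverse the paths obtained for $n_1$ and $n_2$ together, keeping their heights equal. If one of them has a horizontal step next, take that step. Otherwise take a diagonal step in both. The difference $i_2-i_1$ of the first coordinates moves from $0$ to $n_2-n_1$ in steps of size at most one. At some height $j$ it therefore equals $n-n_1$. With $n':=n_1+n_2-n$, \eqref{eq:super} and~\eqref{eq:heavy} give
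\[
A(n)A(n')\ge A_j^-(i_2)A_j^+(n_1-i_1)\cdot A_j^-(i_1)A_j^+(n_2-i_2)\ge\frac{A(n_1)A(n_2)}{49n^4}.
\]
Multiply by $\lambda^{-n-n'}$ and use $A(n')\lambda^{-n'}\le G$.
\end{proof}

\section{Approximation Scheme for the MDM Problem}\label{sec:main}

We begin with the constants and the algorithm. Set
\[
\alpha:=p_0/8,\qquad\eta:=\kappa\alpha/3,\qquad k:=\lceil2/\eta\rceil,\qquad\Delta:=\lceil k^2(1/\alpha+2)\rceil.
\]
Choose an integer $D$ so large that
\begin{equation}\label{eq:D}
e^{\eta D}\ge4,\qquad(D+1)^k\le e^{\eta D/4},\qquad(2e\Delta D^2)^k\big(C_0(1+\Delta D)\big)^{2k}\le e^{D/4},
\end{equation}
and put $K:=kD$. A \emph{scale} is an integer $\ell=2\Delta Ds$ with $s$ a positive integer. For an integer $z\ge0$, let $\langle z\rangle$ be obtained by keeping the leading $\ell+1$ binary digits of $z$ and setting the others to zero.

\begin{definition}[Pruned Search]\label{def:alg}
Fix $y\in\bits^m$, $n\ge m$ and a scale $\ell$. For each $J\subseteq\{0,\dots,m\}$ with $|J|<K$, a word $w$ has a \emph{signature} consisting of
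\[
\text{the last }\min\{\ell,|w|\}\text{ bits of }w,\qquad\text{the set }J,\qquad\big(\langle\#(w,y(0,j])\rangle\big)_{j\in J}.
\]
Start with a list containing the empty word, and repeat the following $n$ times. Extend every listed word by $0$ and by $1$. For each signature occurring among the extensions, select one extension having it. The selected words form the next list. The output $\hat x(n,y)$ is a word of the final list with the most embeddings of $y$.
\end{definition}

The counts are at most $2^n$, so there are $(n2^\ell)^{O(K)}$ signatures. The search thus takes time $(n2^\ell)^{O(1)}$ on every input.

\begin{theorem}[Approximate ML Estimation]\label{thm:main}
Fix $\rho>0$. There is a deterministic algorithm that, given $n$, $\eps$, $\delta$ and $y\in\bits^m$ with $\rho n\le m\le n$, runs in time $(n/(\eps\delta))^{O_\rho(1)}$ and either reports failure or returns $x\in\bits^n$ with
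\[
\#(x,y)\ge(1-\eps)M(n,y).
\]
It reports failure for at most $\delta2^m$ of the words $y\in\bits^m$.
\end{theorem}

For a fixed deletion probability $d$, take $\rho<1-d$. The trace then has length at least $\rho n$, except with exponentially small probability.

\subsection{Intuition}

By Lemma~\ref{lem:over}, a nearly optimal input must be tailored to the output it explains. A fixed word of length $D$ is nearly optimal for a random output with probability at most $e^{-\eta D}$. There are only $2^D$ such words, so for a large constant $k$ it is unlikely that any of them is nearly optimal for $k$ independent outputs at once.

Now consider the matrix by which a window of $\ell$ input bits acts on the vector of counts. Its $K\times K$ minors count families of $K$ disjoint alignments of the window with $y$. Every such family contains $k$ alignments that are far enough apart to read disjoint parts of $y$ during any $D$ steps. These cannot all be nearly optimal, so the minors are exponentially small in $\ell$ after normalization. The matrix is therefore close to one of rank below $K$, which is what the signatures exploit.

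\subsection{Generic Words}

\begin{definition}
A word $v\in\bits^D$ \emph{$p$-fits} $u$ if $W_p(u|v)\ge e^{-\eta D}L_p(u)$. It \emph{fits} $u$ if it $p$-fits $u$ for some $p\in[p_0,1)$.
\end{definition}

Since $\eta\le p_0/4$, inequality~\eqref{eq:slope} shows that if $v$ fits $u$, then
\begin{equation}\label{eq:len}
\alpha D\le|u|\le D.
\end{equation}

\begin{lemma}\label{lem:fit}
Fix $v\in\bits^D$ and a length $r$. The words of length $r$ that $v$ fits have uniform probability at most $e^{-\eta D}$. Those that it $p$-fits have $\mu_p$-probability at most $e^{-\eta D}$.
\end{lemma}

\begin{proof}
We may assume $\alpha D\le r\le D$, so that $\kappa r\ge3\eta D$. If $v$ $p$-fits $u$, then
\[
\#(v,u)\Big/\binom Dr\ge W_p(u|v)\ge e^{-\eta D}\Pi(u).
\]
The two outer expressions do not depend on $p$, and the left one has uniform mean $2^{-r}$. Lemma~\ref{lem:over} and Markov's inequality bound the uniform probability by $2e^{-\kappa r}+e^{\eta D-\kappa r}\le e^{-\eta D}$.

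Lemma~\ref{lem:over} also gives $Z_p(r)\ge e^{\kappa r}-2\ge e^{2\eta D}$. The $\mu_p$-probability is therefore at most $e^{\eta D}\sum_uW_p(u|v)/Z_p(r)\le e^{-\eta D}$.
\end{proof}

\begin{definition}[Generic Words]
A \emph{coincidence} in $y\in\bits^m$ at scale $\ell=2\Delta Ds$ consists of words $v_1,\dots,v_s\in\bits^D$ and pairwise disjoint intervals $I_{a,b}\subseteq\{1,\dots,m\}$, for $1\le a\le k$ and $1\le b\le s$, such that:
\begin{enumerate}
\item for each $a$, the intervals $I_{a,1},\dots,I_{a,s}$ occur in this order, and the smallest interval $H_a$ containing them has length at most $\ell$;
\item for all $a$ and $b$, the word $v_b$ fits the factor of $y$ on $I_{a,b}$.
\end{enumerate}
The word $y$ is \emph{generic} at this scale if it has no coincidence. We define \emph{$p$-generic} in the same way, with ``$p$-fits'' in place of ``fits''.
\end{definition}

A generic word is $p$-generic for every $p$. Every factor of a $p$-generic word is $p$-generic.

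\begin{lemma}\label{lem:generic}
Among words of length $m$, the uniform probability of not being generic and the $\mu_p$-probability of not being $p$-generic are both at most
\[
\big(C_0(m+1)\big)^{2k+1}e^{-\ell/(2\Delta)}.
\]
\end{lemma}

\begin{proof}
For each $a$, specify the start of $H_a$, then the starts of its $s$ intervals, then their lengths. Including the words $v_b$, the number of candidate coincidences is at most
\begin{equation}\label{eq:count}
2^{Ds}\Big(m\binom\ell sD^s\Big)^k\le2^{Ds}m^k(2e\Delta D^2)^{ks}.
\end{equation}
Fix a candidate. Its intervals are disjoint, so by Lemma~\ref{lem:fit} its uniform probability of being a coincidence is at most $e^{-\eta Dks}\le e^{-2Ds}$.

For $\mu_p$, cut $y$ at the ends of the intervals into nonempty pieces $u_i$. By~\eqref{eq:super} and~\eqref{eq:sub},
\[
\mu_p(y)\le\Gamma\prod_i\mu_p(u_i),\qquad\Gamma:=\prod_iC_0(|u_i|+1).
\]
Lemma~\ref{lem:fit} now bounds the probability by $\Gamma e^{-2Ds}$. At most $k+1$ pieces lie outside $\bigcup_aH_a$. The other pieces number at most $2ks$ and have total length at most $k\ell$. Pad them with empty pieces to exactly $2ks$ and apply the inequality of arithmetic and geometric means. This gives
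\[
\Gamma\le\big(C_0(m+1)\big)^{k+1}\big(C_0(1+\Delta D)\big)^{2ks}.
\]
By~\eqref{eq:D} and~\eqref{eq:count}, the union bound in either case is at most $(C_0(m+1))^{2k+1}(2e^{-7/4})^{Ds}$. Finally, $2e^{-7/4}<e^{-1}$ and $Ds=\ell/(2\Delta)$.
\end{proof}

\subsection{Transfer Matrices of Approximately Bounded Rank}

Fix $p$ and a word $y\in\bits^m$ that is $p$-generic at scale $\ell$. In this subsection we omit the subscript $p$ and write
\[
\xi:=e^{-\eta\ell/(4K)}.
\]
For $v\in\bits^\ell$ and $0\le i,j\le m$, let $P_v(i,j):=W(y(i,j]\,|\,v)$ if $i\le j$, and $P_v(i,j):=0$ otherwise. The normalized transfer matrix is
\[
B_v(i,j):=\frac{L(y(0,i])\,P_v(i,j)\,L(y(j,m])}{L(y)}.
\]

\begin{lemma}\label{lem:minor}
For every $v\in\bits^\ell$, every $K\times K$ minor of $B_v$ lies in $[0,\xi^K]$.
\end{lemma}

\begin{proof}
Form a directed graph on $\{0,\dots,\ell\}\times\{0,\dots,m\}$. It has an edge $(r-1,j)\to(r,j)$ of weight $1-p$. When the $r$th bit of $v$ equals $y_j$, it also has an edge $(r-1,j-1)\to(r,j)$ of weight $p$. Then $P_v(i,j)$ is the total weight of the paths from $(0,i)$ to $(\ell,j)$.

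Fix rows $i_1<\dots<i_K$ and columns $j_1<\dots<j_K$. The Lindstr\"om--Gessel--Viennot lemma~\cite{lind,gv} expresses the corresponding minor of $P_v$ as the total weight of the vertex-disjoint path families joining these sources to these sinks, each with the sign of its permutation. The difference between the heights of two paths changes by at most one per step, so disjoint paths keep their order. Only the identity permutation contributes, and the minor is nonnegative. We may assume $i_a\le j_a$ for all $a$, since otherwise it vanishes.

From a disjoint family, select the paths numbered $D,2D,\dots,kD$. Their heights differ by at least $D$ at all times. Split $v$ into $T:=2\Delta s$ blocks $v_1,\dots,v_T$ of length $D$. Let $z_{a,b}$ be the height of the $a$th selected path at time $bD$, and call the array $(z_{a,b})$ the \emph{skeleton}. There are at most $(D+1)^{kT}$ skeletons. Let $u_{a,b}$ be the factor of $y$ on $I_{a,b}:=(z_{a,b-1},z_{a,b}]$. For fixed $b$ these $k$ intervals are disjoint, because
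\[
z_{a,b}\le z_{a,b-1}+D\le z_{a+1,b-1}.
\]

Call block $b$ \emph{full} if $v_b$ $p$-fits $u_{a,b}$ for every $a$. We claim that fewer than $T/2=\Delta s$ blocks are full. Say that two full blocks \emph{conflict} if an interval of one meets an interval of the other. Along any one path, the intervals of full blocks are disjoint and have length at least $\alpha D$, by~\eqref{eq:len}. An interval of length at most $D$ meets at most $1/\alpha+2$ of them. Hence a full block conflicts with at most $\Delta$ full blocks, itself included. From $\Delta s$ full blocks we could greedily choose $s$ with no conflicts between them. These would form a coincidence for the parameter $p$, which proves the claim.

The total weight of the selected paths with a given skeleton is therefore at most
\[
\prod_{a,b}W(u_{a,b}|v_b)\le e^{-\eta DT/2}\prod_{a,b}L(u_{a,b})\le e^{-\eta\ell/2}\prod_{a=1}^kL(y(i_{aD},j_{aD}]).
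\]
For each unselected path, drop the disjointness requirement and use $P_v(i_a,j_a)\le L(y(i_a,j_a])$. Summing over skeletons and using~\eqref{eq:D}, we find that the minor of $P_v$ is at most
\[
e^{-\eta\ell/4}\prod_{a=1}^KL(y(i_a,j_a]).
\]
The lemma follows because $L(y(0,i_a])L(y(i_a,j_a])L(y(j_a,m])\le L(y)$.
\end{proof}

The next step is the maximal-volume argument of~\cite{gt}.

\begin{lemma}\label{lem:rank}
For every $v\in\bits^\ell$ there are a set $J_v$ of fewer than $K$ columns and coefficients $c_{j'j}\in[-1,1]$ such that
\[
\Big|B_v(i,j)-\sum_{j'\in J_v}B_v(i,j')c_{j'j}\Big|\le\xi\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
Choose sets $I,J$ with $|I|=|J|\le K$ that maximize $|\det B_v[I,J]|/\xi^{|J|}$. Empty sets give the value $1$, so by Lemma~\ref{lem:minor} we may take $|J|<K$. Put $J_v:=J$ and $(c_{j'j})_{j'\in J}:=B_v[I,J]^{-1}B_v[I,j]$. Cramer's rule and maximality give $|c_{j'j}|\le1$. The error vanishes if $i\in I$ or $j\in J$. Otherwise it equals $|\det B_v[I\cup\{i\},J\cup\{j\}]|/|\det B_v[I,J]|$, which is at most $\xi$ by maximality.
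\end{proof}

The search does not need to know $p$, $L$ or $J_v$, because it keeps signatures for every small set $J$.

\begin{lemma}\label{lem:search}
If $y\in\bits^m$ is $p$-generic at scale $\ell$ and $1\le m\le n$, then
\[
W\big(y\,|\,\hat x(n,y)\big)\ge\max_{|x|=n}W(y|x)-10Kn^3\xi\,L(y).
\]
\end{lemma}

\begin{proof}
For a word $w$, put $f_w(j):=W(y(0,j]\,|\,w)L(y(j,m])/L(y)\in[0,1]$. If $w=w_0v$ with $|v|=\ell$, then
\[
f_w(j)=\sum_{i=0}^m\frac{W(y(0,i]\,|\,w_0)}{L(y(0,i])}\,B_v(i,j).
\]
The coefficients lie in $[0,1]$, so Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:interp}
\Big|f_w(j)-\sum_{j'\in J_v}f_w(j')c_{j'j}\Big|\le(m+1)\xi.
\end{equation}
Suppose that $w'$ has the same length as $w$ and the same signature for $J_v$. Then $w'$ also ends in $v$, and $|f_w(j')-f_{w'}(j')|\le2^{-\ell}\le\xi$ for $j'\in J_v$. By~\eqref{eq:interp}, $|f_w(j)-f_{w'}(j)|\le(K+2m+2)\xi$ for every $j$. For any suffix $z$,
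\[
W(y|wz)=L(y)\sum_{j=0}^mf_w(j)\frac{W(y(j,m]\,|\,z)}{L(y(j,m])},
\]
where the fractions again lie in $[0,1]$. Hence
\begin{equation}\label{eq:exchange}
|W(y|wz)-W(y|w'z)|\le(m+1)(K+2m+2)\xi L(y)\le10Kn^2\xi L(y).
\end{equation}

Now follow an optimal word through the $n$ rounds. In each round its current prefix $w$ is one of the extensions. If $|w|\le\ell$, its signatures determine it, so it is selected. Otherwise let $v$ be its last $\ell$ bits, and replace $w$ by the word selected for its signature with the set $J_v$, leaving the suffix unchanged. Each replacement loses at most the amount in~\eqref{eq:exchange}, and the resulting word belongs to the final list.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose a scale $\ell=O(\log(n/(\eps\delta)))$ for which $490Kn^7\xi\le\eps$ and the bound of Lemma~\ref{lem:generic} is at most $\delta$. The relation ``$v$ fits $u$'' is a finite table depending only on $\rho$, which we build into the algorithm. By~\eqref{eq:count}, all candidate coincidences can be tested in time $(n2^\ell)^{O(1)}$. Report failure if $y$ is not generic, and otherwise return $\hat x(n,y)$.

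Suppose that $y$ is generic. Lemma~\ref{lem:price} supplies $p$ with $L_p(y)\le49n^4\max_{|x|=n}W_p(y|x)$. Since $y$ is $p$-generic, Lemma~\ref{lem:search} gives
\[
W_p(y|\hat x(n,y))\ge(1-\eps)\max_{|x|=n}W_p(y|x).
\]
Dividing by $p^m(1-p)^{n-m}$ proves the theorem. \hfill$\square$

\begin{remark}[Duplication]\label{rem:dup}
Let $F\ge2$ be a fixed integer. Repeating each bit of $y$ exactly $F$ times gives $\prod_i\binom{Fr_i}{r_i}$ embeddings, where the $r_i$ are the run lengths of $y$. For an alternating word of even length $r$ this is $F^r$. The alternating word of length $Fr$ with the same first bit gives $\binom{br}r$ embeddings, where $b=(F+1)/2$, because embeddings are the increasing sequences with $i_j\equiv j\pmod2$. The $r$th root of this number tends to $b^b/(b-1)^{b-1}$. The limit is $\sqrt{27}/2>2$ for $F=2$, and at least $2b>F$ for $F\ge3$. Thus Hypothesis~2 of~\cite{li} fails for every $F\ge2$.

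Now fix $r$ with $\binom{br}r>F^r$. With probability tending to one, a uniform $y\in\bits^m$ has $\Omega(m)$ disjoint stretches of $r$ runs of length one. By~\eqref{eq:super}, duplication then loses a factor $e^{\Omega(m)}$.
\end{remark}

\section{Evaluating the Maximum Likelihood Upper Bound}\label{sec:sum}

\subsection{Previous Work}

Li~\cite{li} evaluated the finite-length version of~\eqref{eq:ml} up to $n=18$. Morozov and Duman~\cite{md} use the same numbers $S(n,m)$ in finite-length converse bounds. They compute them in exponential time, and identify tight, easily computed upper bounds on them as an open problem. The quantity $\log\sum_y\max_{|x|=n}W_{1-d}(y|x)$ is also the \emph{maximal leakage} of the channel~\cite{iwk}. The best numerical bounds on the capacity itself use other methods; see~\cite{pap}.

\subsection{Approximating the Sum}

Theorem~\ref{thm:main} alone does not control $S(n,m)$, since words that are rare under the uniform distribution may dominate the sum. This is why Lemma~\ref{lem:generic} also covers $\mu_p$.

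\begin{theorem}\label{thm:sum}
Fix $\rho>0$ and let $\rho n\le m\le n$.
\begin{enumerate}
\item At a suitable scale $\ell=O_\rho(\log(n/\eps))$, the pruned search satisfies $\sum_{y\in\bits^m}\#(\hat x(n,y),y)\ge(1-\eps)S(n,m)$.
\item A randomized algorithm running in time polynomial in $n$, $1/\eps$ and $\log(1/\delta)$ returns a number within $\eps S(n,m)$ of $S(n,m)$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

We first compare $S$ with its proxy. Put
\[
V(p):=\frac{Z_p(m)}{p^m(1-p)^{n-m}}=\sum_{y\in\bits^m}\max_NM(N,y)(1-p)^{N-n},
\]
and let $\mathcal P$ be the set of multiples of $1/(4n^2)$ in $[p_0,1)$.

\begin{lemma}\label{lem:grid}
Some $p\in\mathcal P$ satisfies $V(p)\le C_1n^5S(n,m)$, where $C_1:=400/p_0$.
\end{lemma}

\begin{proof}
Let $p^*$ be given by Lemma~\ref{lem:price} for $A(N)=S(N,m)$. By Lemma~\ref{lem:cut},
\[
V(p^*)\le\sum_{m\le N\le4m/p_0}S(N,m)(1-p^*)^{N-n}\le(196/p_0)n^5S(n,m).
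\]
Round $p^*$ up to a multiple $p$ of $1/(4n^2)$. Since $1-p^*\ge1/(2n)$, we have $(1-p)/(1-p^*)\ge1-1/(2n)$. Hence $p\in\mathcal P$ and $V(p)\le(1-1/(2n))^{-n}V(p^*)\le2V(p^*)$.
\end{proof}

Let $\beta:=\eps/(52C_1n^5)$. Choose a scale $\ell=O(\log(n/\eps))$ such that $10K(4n/p_0)^3\xi\le\beta$ and the bound of Lemma~\ref{lem:generic} is at most $\beta$ for all lengths up to $n$. For $p\in\mathcal P$ and $1\le|u|\le n$, define
\[
\widetilde L_p(u):=\max\Big\{p^{|u|},\ \max_{|u|\le N\le4|u|/p_0}W_p\big(u\,|\,\hat x(N,u)\big)\Big\}.
\]
This is computable in polynomial time, and $0<\widetilde L_p\le L_p$. By Lemmas~\ref{lem:cut} and~\ref{lem:search},
\begin{equation}\label{eq:tilde}
\widetilde L_p(u)\ge(1-\beta)L_p(u)\qquad\text{if $u$ is $p$-generic.}
\end{equation}

We sum over words by exploring a random subtree of the binary tree. The method follows the ideas of Knuth~\cite{knuth} and of Aldous and Vazirani~\cite{av}. That estimates within a polynomial factor suffice to guide such a computation is a principle of Sinclair and Jerrum~\cite{sj}.

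\begin{lemma}\label{lem:sample}
Let $p\in\mathcal P$ and $1\le j\le n$. Suppose that we are given numbers $z_i\in[Z_p(i)/2,2Z_p(i)]$ for $1\le i<j$, and a polynomial-time computable function $g$ on $\bits^j$ with $0\le g\le L_p$. In time polynomial in $n/\eps$, we can estimate $\sum_ug(u)$ within $11\beta Z_p(j)$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Omit the subscript $p$, and put $R:=\lceil40C_0^2(n+1)^3/\beta^2\rceil$. Write $a^-$ for the word $a$ without its last bit. Let $\pi$ equal $1$ on the empty word, and set
\[
\pi(a):=\begin{cases}\min\{\pi(a^-),\,R\widetilde L(a)/z_{|a|}\},&1\le|a|<j,\\ \pi(a^-),&|a|=j.\end{cases}
\]
Keep the empty word. Keep each child $a$ of a kept word independently with probability $\pi(a)/\pi(a^-)$. Then $a$ is kept with probability $\pi(a)$. The expected number of kept words is at most $2R$ at each length below $j$, and hence at most $4(n+1)R$ in total. Our estimate is the sum of $g(u)/\pi(u)$ over the kept words of length $j$.

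Write $g=g_0+g_1$, where $g_0$ is the restriction of $g$ to the $p$-generic words. Each part is estimated without bias. We have $\sum_ug_1(u)\le\beta Z(j)$. By Markov's inequality, the error for $g_1$ is at most $10\beta Z(j)$ with probability at least $9/10$.

Let $H(a)$ be the sum of $g_0(u)$ over the words $u$ with prefix $a$. Two words $u,u'$ with longest common prefix $a$ are both kept with probability $\pi(u)\pi(u')/\pi(a)$. By telescoping, the variance of the estimate for $g_0$ is
\[
\sum_{1\le|a|\le j}H(a)^2\Big(\frac1{\pi(a)}-\frac1{\pi(a^-)}\Big).
\]
In a nonzero term, $a$ is a prefix of a $p$-generic word and so is $p$-generic. Also $i:=|a|<j$, and~\eqref{eq:tilde} gives
\[
\pi(a)=R\widetilde L(a)/z_i\ge RL(a)/(4Z(i)).
\]
By~\eqref{eq:sub}, $H(a)\le C_0^2(n+1)^2L(a)Z(j-i)$. Since $Z(i)Z(j-i)\le Z(j)$, the variance is at most
\[
\frac{4C_0^2(n+1)^2Z(j)}R\sum_aH(a)\le\frac{4C_0^2(n+1)^3Z(j)^2}R\le\frac{\beta^2Z(j)^2}{10}.
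\]
By Chebyshev's inequality, the error for $g_0$ is at most $\beta Z(j)$ with probability at least $9/10$.

Abort if more than $40(n+1)R$ words are kept, which has probability at most $1/10$. The success probability is at least $7/10$. It stays above $2/3$ when the random choices are simulated to sufficient precision with fair bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Apply Lemma~\ref{lem:search} to the $p$-generic words, and bound the loss on each other word $y$ by $L_p(y)$. For every $p\in\mathcal P$ this gives
\begin{equation}\label{eq:loss}
0\le S(n,m)-\sum_y\#(\hat x(n,y),y)\le2\beta V(p).
\end{equation}
Lemma~\ref{lem:grid} now proves the first statement.

For the second, we make $O(n^3)$ calls to Lemma~\ref{lem:sample}. Replace each call by the median of $O(\log(n/\delta))$ repetitions, so that all calls succeed with probability at least $1-\delta$. For each $p\in\mathcal P$, compute $z_1,\dots,z_m$ in turn, using $g=\widetilde L_p$. By~\eqref{eq:tilde}, the sum of this function over $\bits^j$ lies in $[(1-2\beta)Z_p(j),Z_p(j)]$. The estimate is therefore within $13\beta Z_p(j)$ of $Z_p(j)$, and rounding it to ten significant bits gives a valid $z_j$.

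Choose the $p\in\mathcal P$ that minimizes $z_m/(p^m(1-p)^{n-m})$. By Lemma~\ref{lem:grid}, it satisfies $V(p)\le4C_1n^5S(n,m)$. Make a last call with $j=m$ and $g(y)=W_p(y|\hat x(n,y))$, and divide the result by $p^m(1-p)^{n-m}$. By~\eqref{eq:loss}, the total error is at most $13\beta V(p)\le\eps S(n,m)$.
\end{proof}

\subsection{The Limiting Bound and the Optimal Decoder}

\begin{corollary}\label{cor}
Fix a rational $d\in(0,1)$.
\begin{enumerate}
\item The lower limit in~\eqref{eq:ml} is a limit. It can be computed within $\eps$, with probability at least $1-\delta$, in time polynomial in $1/\eps$ and $\log(1/\delta)$.
\item Let $P_n^*$ be the largest probability with which any decoder recovers a uniform word of length $n$ from one trace. A deterministic decoder running in time polynomial in $n/\eps$ succeeds with probability at least $(1-\eps)P_n^*$. Moreover, $P_n^*$ has a fully polynomial randomized approximation scheme.
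\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, take $\rho=1-d$ and any $n$ for which $m=(1-d)n$ is an integer. With $p$ from Lemma~\ref{lem:grid}, inequalities~\eqref{eq:super} and~\eqref{eq:sub} give, for all $q\ge1$,
\[
S(n,m)^q\le S(qn,qm)\le\frac{Z_p(qm)}{(p^m(1-p)^{n-m})^q}\le\big(C_0(m+1)V(p)\big)^q\le\big(2C_0C_1n^6S(n,m)\big)^q.
\]
By~\eqref{eq:super}, $S(N,\lceil(1-d)N\rceil)$ is nondecreasing in $N$. Its lower and upper exponential growth rates thus both lie within $n^{-1}\log(2C_0C_1n^6)$ of $n^{-1}\log S(n,m)$. Letting $n$ grow shows that they agree. To compute their value, apply Theorem~\ref{thm:sum} with $n=O(\eps^{-1}\log(1/\eps))$.

For the second statement, note that
\[
2^nP_n^*=\sum_m(1-d)^md^{n-m}S(n,m)\ge1.
\]
Since $S(n,m)\le2^m\binom nm$, the terms with $m<\rho n$ total at most $2^{\rho n}\PP(\Bin(n,1-d)<\rho n)$. For a small enough $\rho=\rho(d)$, this is at most $e^{-cn}$ with $c=c(d)>0$. If $e^{-cn}\le\eps/2$, ignore these terms and apply Theorem~\ref{thm:sum} with accuracy $\eps/2$ to the others. Otherwise $n=O(\log(1/\eps))$, and exhaustive search takes time polynomial in $1/\eps$.
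\end{proof}

\section{Exact Estimation for Small Deletion Probabilities}\label{sec:exact}

When $d$ is small, the likelihood of an optimal word factors exactly into short pieces, even for several traces. The proof uses the fact that nearly complete alignments of a random word must follow the true alignment. Ganesh and Sy~\cite{gs} use a similar fact to compute edit distance. Here we must also show that an optimal word has no long region in which the alignments are far from complete.

\begin{theorem}[Exact ML Estimation]\label{thm:exact}
For every $t\ge1$ there are $d_0(t)>0$ and a deterministic algorithm with the following property. Let $X\in\bits^n$ be uniform, and let $Y_1,\dots,Y_t$ be independent traces of $X$ with deletion probability $d\le d_0(t)$. Given $n$, $\delta$ and the traces, the algorithm runs in time $(n/\delta)^{O_t(1)}$. With probability at least $1-\delta$, it returns a maximizer over $\bits^n$ of
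\[
\Phi(x):=\prod_{a=1}^t\#(x,Y_a).
\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(0,1/4)$ with $h(\gamma)\le1/(64t)$, and put $\theta:=\gamma/(16t)$. Choose an integer $R$ with $(R/2)^{3\theta}>2^t$. Set
\[
d_0:=\min\Big\{\frac\theta2,\frac{2^{-R-2}}{40(R+2)}\Big\},\qquad\ell:=\lceil C\log(n/\delta)\rceil,
\]
where $C$ is large in terms of $t$.

\emph{The algorithm.} Maximize $\prod_b\prod_a\#(v_b,u_{a,b})$ over all words $x=v_1v_2\cdots$ of length $n$ with $1\le|v_b|\le\ell$, and all factorizations $Y_a=u_{a,1}u_{a,2}\cdots$ into possibly empty pieces. A dynamic program whose state consists of the $t+1$ prefix lengths does this in time $2^\ell(n+1)^{O(t)}$. By~\eqref{eq:split}, the objective is at most $\Phi(x)$. It thus suffices to show that a maximizer of $\Phi$ has such a factorization with equality. This is immediate if $n\le\ell$, so assume $n>\ell$.

\emph{Three likely events.} With probability at least $1-\delta$, the following all hold.
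\begin{itemize}
\item[(E1)] Let $(i_b)$ and $(i'_b)$ be increasing sequences of positions with the same number of terms, at most $\ell$. Suppose that each omits at most $2\gamma\ell$ integers between its first and last terms, and that $X_{i_b}=X_{i'_b}$ for all $b$. Then $i_b\ne i'_b$ for fewer than $\ell/(4t)$ indices $b$.
\item[(E2)] From any $N$ consecutive positions of $X$, each trace deletes at most $\theta\max\{N,\ell\}$.
\item[(E3)] The word $X$ has at least $10d_0n$ disjoint factors $10^R1$, and $|Y_1|\ge(1-2d_0)n$.
\end{itemize}
For (E1), there are at most $\ell n^22^{4\ell h(\gamma)}$ pairs of sequences. Suppose that a pair differs at $\ell/(4t)$ or more indices. After exchanging the two if necessary, at least $\ell/(8t)$ indices have $i_b<i'_b$. Each of these prescribes a distinct bit $X_{i'_b}$ in terms of an earlier bit. So (E1) fails with probability at most $\ell n^22^{-\ell/(16t)}$. By Hoeffding's inequality, (E2) fails with probability at most $tn^2e^{-\theta^2\ell/2}$. The same inequality, applied to disjoint blocks of length $R+2$ and to $|Y_1|$, shows that (E3) fails with probability $e^{-\Omega_t(n)}$. From now on assume all three events.

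\emph{An extra bit gains a factor $R/2$.} Let $|w|<n$ and $\Phi(w)>0$. By (E3), $w$ arises from $X$ by at most $2d_0n$ deletions and $2d_0n$ insertions. It therefore has at least $6d_0n$ disjoint factors $10^R1$. Each embedding of $Y_1$ leaves at most $2d_0n$ positions of $w$ unused. Hence one of these factors is used entirely by at least two thirds of the embeddings. Inserting a zero into its run of zeros turns each such embedding into $R+1$ embeddings, and decreases no other count. The resulting word $w^+$ satisfies
\begin{equation}\label{eq:gain}
\Phi(w^+)\ge(R/2)\Phi(w).
\end{equation}

\emph{Anchors.} Let $x$ maximize $\Phi$, so that $\Phi(x)\ge\Phi(X)>0$. Consider the leftmost and the rightmost embedding in $x$ of each trace. Each of these $2t$ embeddings defines a partial increasing map from positions of $x$ to positions of $X$: a used position is sent to the origin of the trace bit placed there. These maps preserve bit values. Call a position of $x$ \emph{slack} if some map is undefined there, and an \emph{anchor} if all the maps are defined and agree there.

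We claim that a window of $\ell$ consecutive positions with at most $\gamma\ell$ slack positions contains an anchor. Take the image of its non-slack positions under any one map. The interval spanned by this image contains at most $\ell$ positions kept by the corresponding trace. By (E2), it has length at most $2\ell$ and contains at most $2\theta\ell\le\gamma\ell$ deleted positions. Every kept position of the interval that is missing from the image corresponds to a slack position of the window. So the image omits at most $2\gamma\ell$ integers, and (E1) applies to any two of the maps. The first map therefore disagrees with some other map at fewer than $(2t-1)\ell/(4t)<\ell/2$ non-slack positions. There are more than $\ell/2$ non-slack positions, which proves the claim.

Every embedding lies between the leftmost and the rightmost one. Thus all embeddings of a given trace place the same trace position at an anchor. Removing the anchors splits $x$ into \emph{gaps}, including those at the two ends, and splits $X$ and each $Y_a$ correspondingly. The value $\Phi(x)$ is exactly the product of the embedding counts in the gaps. It remains to show that every gap of $x$ is shorter than $\ell$.

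\emph{There is no long gap.} Suppose that a gap has length $N\ge\ell$. It contains at least $N/(2\ell)$ disjoint windows, and hence more than $\gamma N/2=8t\theta N$ slack positions. One of the $2t$ embeddings leaves more than $4\theta N$ of its positions unused. The corresponding gap of that trace thus has length below $(1-4\theta)N$. By (E2), the length $N'$ of the corresponding gap of $X$ satisfies
\[
N'\le(1-4\theta)N+\theta\max\{N',\ell\},
\]
which implies $N'\le(1-3\theta)N$.

Replace the gap of $x$ by the gap of $X$. The old gap contributed at most $2^{tN}$ to $\Phi(x)$. The new one contains the corresponding gap of every trace as a subsequence. So the new word has value at least $2^{-tN}\Phi(x)$ and is at least $3\theta N$ bits shorter. Restoring its length by~\eqref{eq:gain} gives a word of length $n$ with value at least $(R/2)^{3\theta N}2^{-tN}\Phi(x)>\Phi(x)$, a contradiction.
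\end{proof}

\section{Conclusion}

For a typical output of the BDC with uniform input, the normalized transfer matrices of all input windows of logarithmic length are close to matrices of bounded rank. At every fixed deletion probability, this yields an approximation scheme for the MDM problem on almost all outputs. At every fixed rational deletion probability, it also yields a randomized polynomial-time evaluation of the ML upper bound. For small deletion probabilities, an exact factorization gives exact ML estimates from a fixed number of traces of a uniform input, with high probability. Our methods leave open whether exact estimation is typically tractable at every fixed deletion probability, whether the approximation scheme extends to several traces, and whether its exponent can be made independent of $\rho$.

\end{document}
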